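# Rank Collapse Leaves Sign Matrices as the Only Generic Limits of Iterated Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CONCOR procedure repeatedly replaces a matrix by the Pearson correlations of its columns. For over fifty years it has been seen to end in a rank-one matrix with entries ±1, although other fixed points exist. Whether one of these can be stable was known only up to order four. We settle this problem in every order. Each fixed point of rank $r\ge2$ has a multiplier of modulus at least $2(r+1)/(r+2)$, and the inputs converging to such points form a null set. The proof treats a correlation step as a single Kronecker product, as in the theory of rank collapse for graph neural networks. For almost every input of any size, we also show that all but at most eight eigenvalues vanish doubly exponentially. For almost every input whose mean correlation stays at most $0.26$, the iteration converges.

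## 1 Introduction

Iterated correlation was introduced by McQuitty [1] and became a standard blockmodeling method under the name CONCOR [2]. In practice the iterates approach a sign matrix $ss^T$ with $s\in\{\pm1\}^n$, and $s$ splits the objects into two groups. This behavior lacks a general explanation. Fixed points of higher rank exist [3, 5], and the local theory near sign matrices [4, 8] says nothing about them. Chen [5] asked whether the iteration always converges and whether its limits are sign matrices, and reported that only sign matrices occur in practice. The other fixed points have been ruled out as attractors only for $n=3$ [7] and $n=4$ [9].

We approach this problem through the work of Roth and Liebig [10], who trace over-correlation in graph neural networks to a rank collapse under updates that form a single Kronecker product. A correlation step has the same form. Every orbit is therefore confined to a family parametrized by one feature transformation, and we compute how the iteration stretches that family. Our contributions are:

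- For every $n$, sign matrices are the only stable fixed points, and almost every convergent orbit ends in one. No orbit approaches the all-ones matrix, where the iteration is undefined.
- Every orbit collapses doubly exponentially to a well-defined rank. For almost every input this rank is at most eight, whatever the size of the input.
- Almost every balanced orbit converges to a sign matrix. In particular, this happens with high probability for symmetric random data with sufficiently many columns.

We do not prove convergence for almost every input without a balance condition. Theorem 7.3 describes the case that remains.

## 2 Preliminaries

**Notation.** We write $\mathrm{Sym}(r)$ for the symmetric $r\times r$ matrices with the Frobenius inner product, $\lambda_1\ge\lambda_2\ge\dots$ for eigenvalues, and $|x|_M=(x^TMx)^{1/2}$. The matrix $H$ is the orthogonal projection onto $\mathbf 1^\perp$. For $B$ with positive diagonal, $\mathcal N(B)=\mathrm{diag}(B)^{-1/2}B\,\mathrm{diag}(B)^{-1/2}$. The set $\mathcal E$ consists of the $n\times n$ correlation matrices other than $\mathbf 1\mathbf 1^T$, and $\mathcal E_r$ is the manifold of those with rank $r$. The elements of $\mathcal E_1$ are the *sign matrices*. A sequence vanishes *doubly exponentially* if it is $O(\rho^{2^k})$ for some $\rho<1$.

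**Iterated correlation.** Let $n,p\ge3$. The correlation map is $f(A)=\mathcal N(A^THA)$. An input $A\in\mathbb R^{p\times n}$ is *admissible* if $f(A)$ is defined and lies in $\mathcal E$. Admissible inputs form an open set of full measure, and we consider only these. The orbit of $A$ is
$$C_0=f(A),\qquad C_{k+1}=f(C_k).$$

**Frames.** A *frame* of $C\in\mathcal E$ is a matrix $X$ with $C=XX^T$. Its rows $x_1,\dots,x_n$ are unit vectors. It is *minimal* if it has full column rank. With $\mathbb E$ denoting the average over rows, we set
$$m=\mathbb Ex,\qquad \bar x=x-m,\qquad \Sigma=\mathbb E\,\bar x\bar x^T,\qquad \mu=|m|,\qquad t=\operatorname{tr}\Sigma=1-\mu^2 .$$
The number $\mu^2<1$ is the mean entry of $C$, which we call the *mean correlation*.

## 3 Related Work

**Convergence of iterated correlation.** Schwartz [3] analyzed iterated covariances through matrix powers and found fixed points other than sign matrices for $n=3$. Kruskal [4] studied convergence near sign matrices, and Chen [5] described the decreasing ranks and several symmetric limits. Alhajj Hassan ran large experiments [6], gave explicit neighborhoods of quadratic convergence [8], and solved the case $n=3$ [7]. The problems listed in [7] for $n\ge4$ include whether a fixed point of higher rank can be asymptotically stable (part of Problem 3) and whether an orbit can approach $\mathbf 1\mathbf 1^T$ (Problem 6). The closest work [9] proves global convergence for $n=4$ and answers both questions in that order. We answer both for all $n$.

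**Rank collapse.** Roth and Liebig [10] write a graph convolution as $W\otimes\tilde A$. Products of such maps keep this form, and one factor cancels when normalized quantities are compared. We use this idea with the roles reversed: here the node factor cancels and the feature factor carries the dynamics. Our proofs do not depend on their theorems.

**Tools.** The passage from instability to null basins follows the saddle-avoidance argument of Lee et al. [11]. We also use the classical construction of an asymptotic phase [12], the Łojasiewicz argument in the form of [13], and the univalence theorem of Gale and Nikaidô [14].

## 4 Iterated Correlation as a Single Kronecker Product

A correlation step sends a frame $X$ to $DX\Sigma^{1/2}$, where the positive diagonal matrix $D$ normalizes the rows. In vectorized form this is the map $\Sigma^{1/2}\otimes D$. Both factors depend on the state, but any number of steps still gives a frame $DXW$. Since normalization determines $D$, only $M=WW^T$ needs to be tracked. For $M\succeq0$ with all $|x_i|_M>0$, we define
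$$C_X(M)=\mathcal N(XMX^T),\qquad \Phi_X(M)=M\operatorname{Cov}\!\left(x/|x|_M\right)M .$$

**Lemma 4.1** (One transformation carries the orbit.) *If $C_X(M)\in\mathcal E$, then $f(C_X(M))=C_X(\Phi_X(M))$.*

The proofs of all statements are in Appendix A. Our first consequence keeps orbits away from the singularity of $f$, which answers Problem 6 of [7].

**Proposition 4.2** (Orbits avoid the all-ones matrix.) *The map $f$ sends $\mathcal E$ into the compact set $\mathcal K=\{C\in\mathcal E: t(C)\ge(n-1)^{-2}\}$.*

The normalizing factors are bounded on $\mathcal K$, so small eigenvalues are essentially squared at every step.

**Proposition 4.3** (Eigenvalues survive or collapse.) *There is $b=b(n)>0$ such that, for every orbit and every $j$, either $\lambda_j(C_k)\ge1/b$ for all $k\ge1$, or $\lambda_j(C_k)$ vanishes doubly exponentially.*

We call the number $r\ge 1$ of eigenvalues of the first kind the *surviving rank*. All limit points of the orbit then lie in the compact, forward-invariant set
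$$\mathcal K_r=\{C\in\mathcal K\cap\mathcal E_r:\ \lambda_r(f^k(C))\ge1/b\text{ for all }k\ge0\}.$$

## 5 Understanding Orbits using Invariant Leaves

For a minimal frame $X$, we call $\{C_X(M):M\succ0\}$ a *leaf*. An orbit stays in its leaf as long as its rank does not drop. Since $f$ maps everything into the singular matrices, preimages of null sets need care. The next two statements provide the necessary control. Let $T_C$ be the tangent space at $C$ of the manifold $\mathcal E_r$ containing it.

**Lemma 5.1** (Every tangent direction is reached.) *For $C\in\mathcal E$,*
$$df(C)\,T_C=df(C)\,\mathrm{Sym}(n)=T_{f(C)}.$$
*At every admissible input, the range of the derivative of $A\mapsto C_k$ contains $T_{C_k}$.*

**Proposition 5.2** (Steps that keep the rank are reversible.) *Let $X$ be minimal and $M,M'\succ0$. If $\Phi_X(M)$ and $\Phi_X(M')$ are positive definite and proportional, then $M$ and $M'$ are proportional. Moreover, $f$ is a diffeomorphism from $\{C\in\mathcal E_r:f(C)\in\mathcal E_r\}$ onto an open subset of $\mathcal E_r$.*

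These facts let us replace a collapsing orbit by one of exactly low rank.

**Proposition 5.3** (Collapsed orbits follow low-rank orbits.) *To each orbit of surviving rank $r$ one can assign an orbit $\hat C_k\in\mathcal K_r$, defined for large $k$, such that:*

1. *$C_k-\hat C_k$ vanishes doubly exponentially.*
2. *If $r\ge2$ and $Z$ is null in $\mathcal E_r$, then the inputs with $\hat C_k\in Z$ for all large $k$ form a null set.*

Sign matrices are fixed, so surviving rank one means doubly exponential convergence to a sign matrix.

## 6 Only Sign Matrices Are Stable

We do not need to classify the fixed points. At each of them, the trace of the derivative along the leaf can be computed exactly.

**Theorem 6.1** (Higher rank is unstable.) *Let $C$ be a fixed point of rank $r\ge2$. On the tangent space of its leaf, $df(C)$ has an eigenvalue with real part at least*
$$\frac{2(r+1)}{r+2}\ \ge\ \frac32 .$$
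*For every $n$, the stable fixed points are exactly the sign matrices, and these are asymptotically stable.*

This answers the stability question in Problem 3 of [7]. Fixed points can form continuous families, but even the union of their basins is negligible.

**Theorem 6.2** (Generic limits are sign matrices.) *For all $n,p$ and almost every $A\in\mathbb R^{p\times n}$, if $C_k$ converges, then its limit is a sign matrix.*

In rank two, the leaves carry a Lyapunov function.

**Proposition 6.3** (Rank two converges.) *Every orbit of surviving rank at most two converges.*

For $p=3$ and any $n$, every orbit therefore converges, and almost every limit is a sign matrix.

## 7 Rank Collapse for Almost Every Input

To treat orbits that may not converge, we measure volume. Let $\mathcal P$ be the space of positive definite $r\times r$ matrices modulo scaling, with its congruence-invariant metric and volume. Let $\mathcal J(C)$ be the Jacobian at $M$ of the map that $\Phi_X$ induces on $\mathcal P$. It depends only on $C=C_X(M)$.

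**Proposition 7.1** (Leaves expand.) *Let $C$ and $f(C)$ both have rank $r\ge2$. Then*
$$\mathcal J(C)\ \ge\ \frac{2^{r(r-1)/2}\,(1-\mu^2)^{(r+1)/2}}{(1+\mu)^r(1+\mu^2)},\tag{1}$$
$$\mathcal J(C)\ \ge\ \frac{2^{r(r-7)/2-2}}{r\sqrt e}\left(\frac{t(C)}{t(f(C))}\right)^{(r+1)/2}.\tag{2}$$

The last factor in (2) telescopes along an orbit. Balls in $\mathcal P$ grow exponentially, so expansion alone is no contradiction. However, the states that avoid further collapse occupy a very thin part of $\mathcal P$.

**Proposition 7.2** (Surviving orbits have little room.) *Let $r\ge2$. For all $C\in\mathcal K_r$ outside a null subset of $\mathcal E_r$,*
$$\prod_{j<k}\mathcal J(f^j(C))=O(k^{r+1}).$$

**Theorem 7.3** (The rank collapses almost everywhere.) *For all $n,p$ and almost every $A\in\mathbb R^{p\times n}$, one of the following holds:*

1. *The orbit converges doubly exponentially to a sign matrix.*
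2. *The orbit does not converge, its surviving rank lies between $3$ and $8$, and $\limsup_k\mu(C_k)^2>0.26$.*

For comparison, a split in the ratio $3:1$ has mean correlation $0.25$. A map $X\mapsto DXW$ cannot increase the largest number of rows in an open half-space, so the second case can be excluded from the input alone.

**Corollary 7.4** (Balanced data converge.) *Almost every input with the following property converges to a sign matrix: for each $w\perp\mathbf 1$, at most $0.509\,n$ columns $A_i$ satisfy $w\cdot A_i>0$.*

*Consequently, there are absolute constants $K,c>0$ such that the following holds. If $n\ge Kp$ and the columns are independent with a common even density on $\mathbb R^p$, then the orbit converges to a sign matrix with probability at least $1-e^{-cn}$.*

## 8 Validation on Exact Examples

**Triangle.** Unit vectors at angles $0,\pm\varphi$ are mapped to angles $0,\pm\varphi'$ with $\tan\varphi'=\sqrt3\cot(\varphi/2)\tan\varphi$. The derivative at the fixed point $\varphi=2\pi/3$ is $1-\cos\varphi=3/2$, which matches Theorem 6.1.

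**Cross-polytope.** For the rows $\pm e_1,\dots,\pm e_r$ we have $\mu=0$, $\Sigma=I/r$ and $d\Phi_X(I)S=(2S-\operatorname{diag}S)/r$. Hence $\mathcal J=2^{r(r-1)/2}$, and (1) holds with equality.

## 9 Conclusion

Viewing iterated correlation as a single Kronecker product shows that, in every order, sign matrices are its only stable fixed points and its only generic limits. It also bounds the generic surviving rank by eight and gives convergence for almost all balanced data. We have not shown that the second case of Theorem 7.3 has measure zero. By Proposition 7.2, it would suffice to prove that $\log\mathcal J$ has a positive time average on $\mathcal K_r$ for $3\le r\le8$.

## A Mathematical Details

### A.1 Basic Operations

**Change of frame.** Let $M=WW^T$. The rows $y_i=W^Tx_i/|x_i|_M$ form a frame $Y$ of $C_X(M)$, with covariance $\Sigma_Y=W^T\operatorname{Cov}(x/|x|_M)W$. Therefore
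$$\Phi_X(M)=W\Sigma_YW^T,\qquad \Phi_X(WPW^T)=W\Phi_Y(P)W^T.\tag{3}$$
So computations at any $M\succ0$ reduce to $M=I$, where $\Phi_X(I)=\Sigma$.

**Tangent spaces.** The map $\mathcal N$ is unchanged by positive diagonal congruences. For any $B\succeq0$ with $\mathcal N(B)=C$, this gives
$$T_C=\{d\mathcal N(B)[BZ+Z^TB]:Z\in\mathbb R^{n\times n}\}.\tag{4}$$

**The derivative.** Let $X$ be minimal and $\mathcal D=d\Phi_X(I)$. The matrix $\Phi_X(M)$ is the covariance of $Mx/|x|_M$, whose derivative in direction $S$ is $Sx-\frac12(x^TSx)x$. Hence
$$\mathcal DS=S\Sigma+\Sigma S-\tfrac12\mathbb E\big[(x^TSx)(x\bar x^T+\bar xx^T)\big],\qquad \mathcal DI=\Sigma.\tag{5}$$
Put $\mathcal GS=\mathcal D\big(S+(m^TSm)I\big)$. Then $\mathcal G$ and $\mathcal D$ have the same range, and $\det\mathcal G=(1+\mu^2)\det\mathcal D$. Using $x^TSx-m^TSm=(x+m)\cdot S\bar x$, we obtain
$$\langle R,\mathcal GS\rangle=\mathbb E\big[2\,R\bar x\cdot S\bar x-(x\cdot R\bar x)\,((x+m)\cdot S\bar x)\big].\tag{6}$$
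In particular $\langle S,\mathcal GS\rangle=\mathbb E\,\gamma_x(S\bar x)$, where
$$\gamma_x(z)=2|z|^2-(x\cdot z)^2-(x\cdot z)(m\cdot z).$$
With $Q=I-mm^T\succ0$, we have
$$\gamma_x(z)\ge|z|^2-|z|\,|m\cdot z|\ge\frac{z^TQz}{1+\mu},\qquad \gamma_x(z)=2z^TQz\ \text{ if }\ \bar x\cdot z=0.\tag{7}$$

### A.2 Proofs for Section 4

Write $q=x^T\Sigma x$ and $a=x\cdot\bar x=1-m\cdot x$.

**Lemma 4.1.** Column $i$ of $C$ is $Xx_i$, so columns $i$ and $j$ have covariance $x_i^T\Sigma x_j$. A constant column would consist of ones and force $C=\mathbf 1\mathbf 1^T$. Thus all $q_i>0$ and $f(C)=C_X(\Sigma)$. Applying this to the frame $Y$ and using (3) proves the lemma. ∎

**Proposition 4.2.** The rows $y=\Sigma^{1/2}x/\sqrt q$ form a frame of $f(C)$. Let $\xi=(\Sigma^+)^{1/2}\bar x$, with $\Sigma^+$ the pseudoinverse. Then $\mathbb E\xi=0$, $\mathbb E|\xi|^2=\operatorname{rank}\Sigma$ and $y\cdot\xi=a/\sqrt q$. Cauchy–Schwarz gives
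$$t(f(C))\ \ge\ \frac{(\mathbb E[a/\sqrt q])^2}{\operatorname{rank}\Sigma}.\tag{8}$$
The numbers $a_i$ and $q_i$ are the mean and variance of the $n$ nonnegative numbers $1-C_{ij}$, so $q_i\le(n-1)a_i^2$. Together with $\operatorname{rank}\Sigma\le n-1$, this proves the claim. ∎

**Proposition 4.3.** With $D=\operatorname{diag}(q_i^{-1/2})$, we have $f(C)=\frac1nDCHCD\preceq\frac1nDC^2D$. Since $D$ is bounded on $\mathcal K$, there is $b$ with $b\lambda_j(f(C))\le(b\lambda_j(C))^2$ on $\mathcal K$. Iterating this proves the alternative. ∎

For minimal frames, $\operatorname{rank}f(C)=\operatorname{rank}\Sigma$. By compactness, $\Sigma$ has bounded condition number on $\mathcal K_r$. Orbits in $\mathcal K_r$ therefore take steps of bounded length in $\mathcal P$.

### A.3 Proof of Lemma 5.1

We have $f(C)=\mathcal N(CHC)$, and the derivative of $CHC$ in direction $E$ is $CHE+EHC$. Since $CH$ and $CHC$ have the same column space, (4) gives $df(C)\,\mathrm{Sym}(n)\subseteq T_{f(C)}$.

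Let $X$ be minimal and $B=X\Sigma X^T$. By (4), every element of $T_{f(C)}$ has the form $d\mathcal N(B)[U\Sigma X^T+X\Sigma U^T]$. We may assume that each row $u_i$ is orthogonal to $x_i$, because $d\mathcal N$ annihilates rescalings of rows. Moving $X$ in direction $U$ then gives a vector of $T_C$ whose image is
$$d\mathcal N(B)[U\Sigma X^T+X\Sigma U^T+X\dot\Sigma X^T],\qquad \dot\Sigma=\mathbb E[u\bar x^T+\bar xu^T].$$
By (6) and (7), the kernel of the adjoint of $\mathcal G$ is $\{R:R\bar x_i=0\text{ for all }i\}$. The matrix $\dot\Sigma$ is orthogonal to this kernel, so $\dot\Sigma=\mathcal DS$ for some $S$. Subtracting the tangent vector of $s\mapsto C_X(I+sS)$ removes the term $X\dot\Sigma X^T$. Hence $df(C)T_C\supseteq T_{f(C)}$.

Finally, the perturbations $A(I+sZ)$ produce all of $T_{C_0}$ by (4). Induction on $k$ gives the last claim. ∎

### A.4 Proof of Proposition 5.2

The Gale–Nikaidô theorem [14] states that a differentiable map $\mathbb R^r\to\mathbb R^r$ is injective if all principal minors of its Jacobian matrix are everywhere positive.

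By (3) and a rotation, we may assume $M=I$ and $M'$ diagonal. For $\nu\in\mathbb R^r$, put
$$M_\nu=\operatorname{diag}(e^{\nu_1},\dots,e^{\nu_r}),\qquad \omega(\nu)=\exp\mathbb E\log x^TM_\nu x,\qquad F_j(\nu)=\omega(\nu)\,\Phi_X(M_\nu)_{jj}.$$
Since $F(\nu+c\mathbf 1)=e^{2c}F(\nu)$, we can rescale $M'=M_{\nu'}$ so that $F(\nu')=F(0)$.

Let $m,\Sigma,\mathcal G$ refer to the frame obtained with $W=M_\nu^{1/2}$, and let $E_j=e_je_j^T$. Then $\partial_l\log\omega=m_l^2+\Sigma_{ll}$, and so
$$\partial_lF_j=\omega e^{\nu_j}\big(\langle E_j,\mathcal GE_l\rangle+\Sigma_{jj}\Sigma_{ll}\big).$$
By (7), the matrix in parentheses has a positive semidefinite symmetric part, which is definite at $\nu=0$. So all principal minors of $dF$ are nonnegative, and $dF(0)$ is invertible.

It follows that $F_\varepsilon=F+\varepsilon\,\mathrm{id}$ is injective for every $\varepsilon>0$. By the implicit function theorem, $F_\varepsilon(\nu)=F_\varepsilon(\nu')$ has a solution $\nu$ tending to $0$ as $\varepsilon\to0$. Hence $\nu'=0$, which is the first claim.

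Now suppose $f(C)=f(C')$, with all three matrices of rank $r$ and minimal frames $X,X'$ of $C,C'$. Then $D'X'\Sigma'^{1/2}=DX\Sigma^{1/2}O$ for an orthogonal $O$. With $W=\Sigma^{1/2}O\Sigma'^{-1/2}$, we get $C'=C_X(WW^T)$ and $\Phi_X(WW^T)=W\Sigma'W^T=\Phi_X(I)$. So $WW^T$ is scalar and $C'=C$. By Lemma 5.1, this injective map is also a local diffeomorphism. ∎

### A.5 Proof of Proposition 5.3

**A retraction.** Let $\delta(C)$ be the distance from $C\in\mathrm{Sym}(n)$ to $\mathcal E_r$. Let $P_0$ be the nearest-point projection onto $\mathcal E_r$, which is smooth near $\mathcal K_r$. Using Proposition 5.2, define $g=(f|_{\mathcal E_r})^{-1}\circ P_0$ near $f(\mathcal K_r)$, and $P=g\circ f$ near $\mathcal K_r$. Then $P$ is a retraction onto $\mathcal E_r$, and $fP=P_0f$.

By Lemma 5.1, the maps $f-P_0f$ and $e=Pf-fP=(P-P_0)f$ vanish on $\mathcal E_r$ together with their first derivatives. Near $\mathcal K_r$, Taylor's theorem gives
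$$\delta(fC)\le K\delta(C)^2,\qquad |e(C)|+\|de(C)\|\le K\delta(C).\tag{9}$$
Let $L\ge2$ bound the first two derivatives of $f$, $g$ and $P$ on fixed neighborhoods.

**The limiting map.** Put $\pi_0=P$ and $\pi_{l+1}=g\circ\pi_l\circ f$. We consider $\pi_l$ at matrices $C$ for which $C,\dots,f^lC$ lie within $2\eta$ of $\mathcal K_r$, where $\eta$ is small. Let $\Delta_l=|\pi_l-P|+\|d\pi_l-dP\|$. Comparing $\pi_{l+1}$ with $P=g\circ(Pf-e)$ by the chain rule gives
$$\Delta_{l+1}(C)\le L_1\big(\Delta_l(fC)+\delta(C)\big),$$
where $L_1$ depends only on $K$ and $L$. For small $\eta$, (9) gives $\delta(fC)\le\delta(C)/(2L_1)$. Induction then shows that all these compositions are defined and that
$$\Delta_l(C)\le2L_1\delta(C).\tag{10}$$

Let $\mathcal W$ be the closed set of matrices whose whole orbit stays within $\eta$ of $\mathcal K_r$. On $\mathcal W$ we have $|\pi_{l+1}C-\pi_lC|\le2L_1L^l\delta(f^lC)$. By (9), the maps $\pi_l$ converge uniformly to a continuous $\pi:\mathcal W\to\mathcal E_r$, with
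$$|\pi-\pi_l|=o(L^{-l}),\qquad \pi f=f\pi,\qquad |\pi C-C|=O(\delta(C)).$$
An orbit of surviving rank $r$ eventually lies in $\mathcal W$, and we set $\hat C_k=\pi C_k$. The first claim follows from (9). Proposition 4.3 shows that $\hat C_k\in\mathcal K_r$ for large $k$.

**A two-point estimate.** Let $C,C'\in\mathcal W$ with $\eta L^{-l-1}<|C-C'|\le\eta L^{-l}$. Then (10) holds on the segment between them, so $\pi_l-P$ is $4L_1\eta$-Lipschitz there. Take $\eta<1/(32L_1)$. Since $|\pi-\pi_l|=o(L^{-l})$, all sufficiently close $C,C'\in\mathcal W$ satisfy
$$|(\pi-P)C-(\pi-P)C'|\le\tfrac14|C-C'|.\tag{11}$$

**Null sets.** We may assume that $Z$ is Borel. Let $A$ be an input as in the second claim, and let $C^*\in\mathcal K_r$ be a limit point of its orbit. In (4) with $B=C^*$, choose matrices that produce a basis of $T_{C^*}$. Choose a large $k$ with $C_k$ close to $C^*$. The same matrices then produce a subspace $V\subseteq T_{C_k}$ of dimension $\dim\mathcal E_r$ on which $|dP(C_k)v|\ge\frac34|v|$.

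By Lemma 5.1, the derivative of $A\mapsto C_k$ maps some subspace $E\subseteq\mathbb R^{p\times n}$ isomorphically onto $V$. For $A',A''$ near $A$ with $A'-A''\in E$, the corresponding iterates satisfy
$$|PC_k'-PC_k''|\ge\tfrac12|C_k'-C_k''|\ge c|A'-A''|.$$
If both lie in $\mathcal W$, then (11) gives $|\pi C_k'-\pi C_k''|\ge\frac c2|A'-A''|$.

Near $A$, each slice parallel to $E$ of the Borel set $\{A':C'_k\in\mathcal W,\ \pi C'_k\in Z\}$ is thus a Lipschitz image of a subset of $Z$, and hence null. By Fubini's theorem, this set is null near $A$. For each $k$, countably many such neighborhoods suffice. ∎

### A.6 Proof of Theorem 6.1

Let $X$ be a minimal frame of the fixed point $C$. Then $DX\Sigma^{1/2}O=X$ for an orthogonal $O$. So $U=O^T\Sigma^{1/2}$ satisfies
$$\Sigma=U^TU,\qquad Ux_i=\sqrt{q_i}\,x_i .$$
The $x_i$ span $\mathbb R^r$, so $U$ is diagonalizable with positive eigenvalues. Also $C_X(U^TMU)=C_X(M)$. With $\tilde{\mathcal D}S=U^{-T}(\mathcal DS)U^{-1}$, Lemma 4.1 gives
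$$df(C)\circ dC_X(I)=dC_X(I)\circ\tilde{\mathcal D}.$$

**The trace.** On $\mathrm{Sym}(r)$, the map $S\mapsto B_1SB_2^T+B_2SB_1^T$ has trace $\operatorname{tr}B_1\operatorname{tr}B_2+\operatorname{tr}(B_1B_2)$. The first two terms of (5) yield this map with $B_1=U^{-T}$ and $B_2=U$. The last term of (5) is an average of rank-one maps, and it subtracts
$$\mathbb E\big[(x^TU^{-T}x)(\bar x^TU^{-1}x)\big]=\mathbb E[\bar x^TU^{-2}x]=\operatorname{tr}(U^{-2}\Sigma)=\operatorname{tr}(U^{-T}U).$$
This cancels $\operatorname{tr}(B_1B_2)$, and therefore
$$\operatorname{tr}\tilde{\mathcal D}=\operatorname{tr}U\cdot\operatorname{tr}U^{-1}\ge r^2 .$$

**The kernel.** Suppose $dC_X(I)S=0$. Then $XSX^T=\Delta C+C\Delta$ for a diagonal $\Delta$. Projecting onto the orthogonal complement of the column space of $X$ shows that $\Delta X=Xh^T$ for some $h$. Thus $S=h+h^T$ and every $x_i$ is an eigenvector of $h$, so $h$ commutes with $U$.

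By (3), $\Phi_X(e^{sh^T}e^{sh})=e^{sh^T}\Sigma e^{sh}$. Hence $\mathcal DS=h^T\Sigma+\Sigma h$ and $\tilde{\mathcal D}S=S$.

The kernel contains $I$, so its dimension is some $\kappa\ge1$. On the tangent space of the leaf, of dimension $r(r+1)/2-\kappa$, the trace of $df(C)$ is at least $r^2-\kappa>0$. Its eigenvalues therefore have mean at least
$$\frac{r^2-\kappa}{r(r+1)/2-\kappa}\ge\frac{r^2-1}{r(r+1)/2-1}=\frac{2(r+1)}{r+2}.$$
So $C$ is unstable. At a sign matrix, $T_C=0$ and Lemma 5.1 gives $df(C)=0$, which implies asymptotic stability. ∎

### A.7 Proof of Theorem 6.2

We use the center-stable manifold theorem [15, Theorem III.7]. If a smooth local diffeomorphism has a fixed point with a multiplier of modulus greater than one, then the points whose forward orbits stay in a suitable neighborhood lie on a disc of positive codimension.

For $r\ge2$, countably many such neighborhoods in $\mathcal E_r$ cover the fixed points in $\mathcal K_r$. Every convergent orbit in $\mathcal K_r$ eventually lies on one of the corresponding discs. By Proposition 5.2, the set $Z$ of points of $\mathcal K_r$ with convergent orbits is null in $\mathcal E_r$.

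If $C_k$ converges to a matrix of rank $r$, then its surviving rank is $r$ and $\hat C_k\in Z$. Proposition 5.3 completes the proof. ∎

### A.8 Proof of Proposition 6.3

By Proposition 5.3, it suffices to treat an orbit $C_k=C_X(M_k)$ in $\mathcal K_2$, normalized by $\det M_k=1$.

**A Lyapunov function.** Let $\Psi(M)$ be the average over all ordered pairs $(i,j)$ of
$$\psi_{ij}(M)=\begin{cases}-\log(1+C_X(M)_{ij})&\text{if }x_i\ne-x_j,\\ 2\log x_i^TMx_i&\text{if }x_i=-x_j.\end{cases}$$
This function is real analytic on $\mathcal P$, and a change of frame alters it only by a constant. For $x_i\ne x_j$, let $u$ be the unit vector along $x_i-x_j$. We claim that, for $\det M=1$ and $\zeta=u^TM^{-1}u$,
$$\psi_{ij}(M)-\psi_{ij}(I)\ge-(1-x_i\cdot x_j)\log\zeta.\tag{12}$$

For antipodal pairs, this says $(u^TMu)(u^TM^{-1}u)\ge1$. Otherwise, write the pair as $cw\pm su$ with $w,u$ orthonormal and $c,s>0$. Then $w^TMw=\zeta$. The Cholesky factor of $M$ in this basis sends the pair to positive multiples of $(\alpha\pm\beta,\pm1)$, where $\alpha=c\zeta/s$ and $\beta\in\mathbb R$.

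The angle between these vectors has cotangent $(\alpha^2-\beta^2-1)/(2\alpha)$, so it is smallest at $\beta=0$. Hence $1+C_X(M)_{ij}\le2\alpha^2/(1+\alpha^2)$. The left side of (12) is then at least $\log(c^2+s^2\zeta^{-2})\ge-2s^2\log\zeta$, as claimed.

Since $\Sigma$ is the average of $(1-x_i\cdot x_j)uu^T$, Jensen's inequality gives
$$\Psi(M)-\Psi(I)\ge-t\log\big(\operatorname{tr}(M^{-1}\Sigma)/t\big).$$
Equality holds at $I$, so $\nabla\Psi(I)$ is the traceless part of $\Sigma$. Let $\varepsilon=(\lambda_1(\Sigma)-\lambda_2(\Sigma))/t$. The step $M=\Sigma/\sqrt{\det\Sigma}$ increases $\Psi$ by at least $-\frac t2\log(1-\varepsilon^2)\ge t\varepsilon^2/2$. On $\mathcal K_2$, both the gradient and the step length are $O(\varepsilon)$. Thus, for some $c_1>0$,
$$\Psi(M_{k+1})-\Psi(M_k)\ge c_1\|\nabla\Psi(M_k)\|\operatorname{dist}(M_k,M_{k+1}).\tag{13}$$

**Case 1: $M_k$ has a limit point $M^*$ in $\mathcal P$.** The gaps $d_k=\Psi(M^*)-\Psi(M_k)$ decrease to zero. If one of them vanishes, the orbit is stationary from then on. Otherwise, the Łojasiewicz inequality gives $\|\nabla\Psi(M_k)\|\ge c_2d_k^{1-\theta}$ near $M^*$, for some $\theta\in(0,1)$. By (13) and concavity,
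$$d_k^\theta-d_{k+1}^\theta\ge c_1c_2\theta\operatorname{dist}(M_k,M_{k+1})$$
there. Summing shows that an orbit close enough to $M^*$ stays nearby and has finite length. So it converges.

**Case 2: $M_k$ leaves every compact set.** Let $v_k$ be a top unit eigenvector of $M_k$. Since steps are bounded, the angle between the lines of $v_k$ and $v_{k+1}$ tends to zero. A row with $|x_i\cdot v_k|$ bounded below is sent by $M_k^{1/2}$ and normalization to $\pm v_k+o(1)$. As $\lambda_2(C_k)\ge1/b$, this forces $\min_i|x_i\cdot v_k|\to0$. There are finitely many rows, so with suitable signs $v_k$ converges to a normal of one of them.

All limit points of $C_k$ therefore lie on one curve $C(s)$, $-1<s<1$. Its frames have rows $\pm y$ on a fixed index set and $\pm y'$ on the complement, with fixed signs and $y\cdot y'=s$. This curve is a leaf. The limit points lie in $\mathcal K_2$, so at least three of $\pm y,\pm y'$ occur. Hence $\Sigma\succ0$ along the whole curve, and $C(\pm1)$ are sign matrices.

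So $f$ induces a continuous map of $[-1,1]$ that fixes both endpoints and is injective inside. This map is increasing. By Theorem 6.1, its derivative exceeds one at every interior fixed point, so there is at most one such point. The limit set is a compact subset of $(-1,1)$ that is mapped onto itself. Its minimum and maximum are therefore fixed, and they coincide. ∎

### A.9 Proof of Proposition 7.1

Determinants of quadratic forms on $\mathrm{Sym}(r)$ refer to the Frobenius inner product. Let $\mathcal G_s(S)=\langle S,\mathcal GS\rangle$. This form is positive definite by (7), so $\det\mathcal G\ge\det\mathcal G_s$. The invariant measure on the positive definite cone is $(\det M)^{-(r+1)/2}dM$, and $\Phi_X$ is homogeneous of degree one. Therefore
$$\mathcal J=\frac{\det\mathcal D}{(\det\Sigma)^{(r+1)/2}}\ge\frac{\det\mathcal G_s}{(1+\mu^2)(\det\Sigma)^{(r+1)/2}}.$$

**Comparison with a Kronecker product.** Let $\mathcal H(S)=\|Q^{1/2}S\Sigma^{1/2}\|_F^2$, which is the form $\Sigma\otimes Q$ restricted to $\mathrm{Sym}(r)$. Let $\tau_1\ge\dots\ge\tau_r$ be the eigenvalues of $Q^{-1}\Sigma$. Substituting $S'=Q^{1/2}SQ^{1/2}$ and using $\det Q=t$ gives
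$$\det\mathcal H=(t\det\Sigma)^{(r+1)/2}\,\Xi,\qquad \Xi=\prod_{j<l}\frac{\tau_j+\tau_l}{2\sqrt{\tau_j\tau_l}}\ge1.$$

By (7), at most one eigenvalue of $\gamma_x$ relative to $Q$ is below $2$, and it is at least $1/(1+\mu)$. Define $\theta$ by $1-\theta=1/(2+2\mu)$. Then there are unit vectors $\ell_x$ with
$$\mathcal G_s\ge\mathcal G':=2(\mathcal H-\theta\mathcal B),\qquad \mathcal B(S)=\mathbb E(\ell_x\cdot Q^{1/2}S\bar x)^2.$$
We have $0\le\mathcal B\le\mathcal H$. Each rank-one term of $\mathcal B$ is at most $(\bar x^T\Sigma^{-1}\bar x)\,\mathcal H$. So the eigenvalues $\beta_j\in[0,1]$ of $\mathcal B$ relative to $\mathcal H$ sum to at most $r$. From $1-\theta\beta_j\ge(1-\theta)^{\beta_j}$, we get
$$\det\mathcal G'\ge2^{r(r+1)/2}(1-\theta)^r\det\mathcal H.$$

**One further direction.** Let $v=m^T\Sigma m$. The variable $a=1-m\cdot x$ has mean $t$ and variance $v$, and $a\ge1-\mu\ge t/2$. Suppose $m\neq0$. Since $\gamma_x(m)\ge\mu^2a$, Cauchy–Schwarz gives
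$$\mathcal G_s(mm^T)\ge\mu^2\,\mathbb E[(a-t)^2(a-t/2)]\ge\mu^2\frac{(\mathbb E[(a-t)(a-t/2)])^2}{\mathbb E[a-t/2]}=\frac{2\mu^2v^2}{t}.$$
On the other hand, $\mathcal G'(mm^T)\le2\mathcal H(mm^T)=2\mu^2tv$. So all eigenvalues of $\mathcal G_s$ relative to $\mathcal G'$ are at least $1$, and one is at least $v/t^2$. This also holds for $m=0$. Altogether,
$$\mathcal J\ge\frac{2^{r(r-1)/2}\,t^{(r+1)/2}}{(1+\mu)^r(1+\mu^2)}\;\Xi\,\max\{1,v/t^2\},\tag{14}$$
which implies (1).

**Removing the factor $t$.** We have $\sum_j\tau_j=t+v/t$, and testing with $m$ gives $\tau_1\ge v/t$. Hence $\max\{1,v/t^2\}\ge\tau_1/(2t)$ and $\sum_{j\ge2}\tau_j\le t$. The inequality of arithmetic and geometric means gives
$$\Xi\ge\prod_{j\ge2}\frac12\sqrt{\frac{\tau_1}{\tau_j}}\ge\left(\frac{(r-1)\tau_1}{4t}\right)^{(r-1)/2}.$$
The powers of $t$ in (14) now cancel. Using $\mu\le1$, we obtain
$$\mathcal J\ge2^{r(r-1)/2-2r-1}(r-1)^{(r-1)/2}\,\tau_1^{(r+1)/2}.$$
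Finally, $q\le\tau_1x^TQx\le2\tau_1a$, so $a/\sqrt q\ge\sqrt{t/(4\tau_1)}$. By (8), $\tau_1\ge t(C)/\big(4r\,t(f(C))\big)$. Substituting this and using $(1-1/r)^{r-1}\ge1/e$ gives (2). ∎

### A.10 Proof of Proposition 7.2

Fix a minimal frame $X$ of rank $r$, and let $\Omega=\{M\in\mathcal P:C_X(M)\in\mathcal K_r\}$.

For $M\in\Omega$, the principal $r\times r$ minors of $C_X(M)$ sum to the product of its nonzero eigenvalues, which is at least $b^{-r}$. So some principal submatrix $C_I$ lies in a fixed compact set of positive definite matrices. Let $X_I$ consist of the corresponding rows of $X$. Then $X_IMX_I^T=\Delta C_I\Delta$ for a positive diagonal $\Delta$, so $M$ is within bounded distance of $X_I^{-1}\Delta^2X_I^{-T}$.

As $\Delta$ varies, these matrices form an isometric copy of $\mathbb R^{r-1}$ in $\mathcal P$. There are finitely many index sets $I$. Hence the part of $\Omega$ in a ball of radius $R\ge1$ about a fixed point has volume $O(R^{r-1})$.

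The map $\Phi_X$ sends $\Omega$ injectively into itself with bounded steps. For any bounded Borel set $\Omega_0\subseteq\Omega$, a change of variables gives
$$\int_{\Omega_0}\prod_{j<k}\mathcal J\big(f^j(C_X(M))\big)\,d\mathrm{vol}(M)=\mathrm{vol}\big(\Phi_X^k(\Omega_0)\big)=O(k^{r-1}).$$
Multiplying by $k^{-r-1}$ and summing over $k$ proves the claimed bound for almost every $M\in\Omega$.

Let $Z\subseteq\mathcal K_r$ be the Borel set where the bound fails. Let $\tilde Z$ be its preimage under the surjective submersion $X\mapsto\mathcal N(XX^T)$, defined on $n\times r$ matrices with rank $r$ and nonzero rows. We have shown that $\{W\in GL_r:XW\in\tilde Z\}$ is null for every $X$. By Fubini's theorem, $\tilde ZW^{-1}$ is null for some $W$. Hence $\tilde Z$ and $Z$ are null. ∎

### A.11 Proofs of Theorem 7.3 and Corollary 7.4

**Theorem 7.3.** Surviving rank one gives the first case. By Theorem 6.2 and Proposition 6.3, almost every other orbit has $r\ge3$ and does not converge. By Propositions 5.3 and 7.2, it remains to show that the product of the $\mathcal J(\hat C_k)$ grows exponentially in two situations.

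- If $r\ge9$, the constant in (2) is at least $2^7/(9\sqrt e)>8$. The remaining factors telescope, and their product is bounded below by Proposition 4.2.
- If $r\ge3$ and $\limsup\mu(C_k)^2\le0.26$, then eventually $\mu(\hat C_k)\le0.51$. The bound (1) decreases in $\mu$. Passing from $r$ to $r+1$ multiplies it by $2^r\sqrt{(1-\mu)/(1+\mu)}>1$. So it is at least its value for $r=3$ and $\mu=0.51$, namely
$$\frac{8\cdot0.49^2}{1.51\cdot1.2601}>1.009 .$$

In both situations the growth is exponential. ∎

**Corollary 7.4.** The matrix $C_k$ has a frame whose rows $y_i$ are positive multiples of $W^THA_i$, for some $W$. For a unit vector $u$, the average $\mathbb E[u\cdot y]$ is at most the fraction of indices with $(HWu)\cdot A_i>0$. Hence $\mu(C_k)^2\le0.509^2<0.26$ for all $k$, and Theorem 7.3 gives the first claim.

Under an even density, each open half-space through the origin has probability $1/2$. These half-spaces have VC dimension $p$. The Vapnik–Chervonenkis inequality [16, Theorem 12.5] and Sauer's lemma bound the probability that some empirical frequency deviates by more than $\varepsilon=0.009$ by
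$$8\,(en/p)^p\,e^{-n\varepsilon^2/32}.$$
For suitable absolute constants, this is at most $e^{-cn}$ when $n\ge Kp$. The exceptional null set has probability zero because $A$ has a density. ∎
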